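\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Existence of weak maximizers on time scales]{Existence of weak maximizers for infinite horizon variational problems with an indefinite integral on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the time scales on which autonomous concave infinite horizon problems with a nabla indefinite integral have weak maximizers. For the class of problems whose optimal steady states all have the same value, existence holds if, and only if, an explicit asymptotic variance of the graininess vanishes. Without the integral it holds on every time scale. With the integral, Brock's existence theorem fails on every periodic time scale other than a half-line or an arithmetic progression.
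\end{abstract}

\maketitle

\section{Introduction}

Models in which time is partly continuous and partly discrete lead to variational problems on time scales. Infinite horizon problems of this kind were studied in \cite{MMT,MT2}, and Lagrangians containing an indefinite integral in \cite{MT1}. Dryl and Torres \cite{DT} combined the two features. The autonomous case of their problem is
\begin{equation}\label{P}
\int_a^\infty L\left(x^\rho(t),x^\nabla(t),z(t)\right)\nabla t\longrightarrow\max,
\qquad
z(t)=z_a+\int_a^t g\left(x^\rho(\tau),x^\nabla(\tau)\right)\nabla\tau,
\end{equation}
with $x(a)=x_a$ and $z_a=0$. Their theorems assume that a weak maximizer exists. We ask on which time scales concavity guarantees that it does.

Weak maximality is the criterion for which undiscounted concave problems are classically solvable. Building on Gale \cite{Gale}, Brock \cite{Brock} proved that in discrete time a weak maximizer exists as soon as the optimal steady state is unique and can be approached with finite loss. Brock and Haurie \cite{BH} proved the continuous time version. See \cite{CHL,Leiz} for refinements and \cite{Peleg} for nonunique steady states. The nonexistence examples of \cite{Brock,FFF} concern stronger optimality criteria. The existence theorem of \cite{Sagara}, which allows an indefinite integral, is for discounted functionals in continuous time, and the time scale theory of \cite{Carlson} is for finite horizons.

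One would expect the theorems of Brock and Brock--Haurie to be two cases of one theorem valid on all time scales. We show that this is so without the variable $z$, and false with it. The reason is that \eqref{P} reads $x$ at the left end of each gap of the time scale and $z$ at the right end. If all gaps have the same length, the discrepancy telescopes. Otherwise an oscillating path can profit from it.

We take $L$ concave and coercive and $g$ affine. We weaken Brock's uniqueness hypothesis to the requirement that all optimal steady states have the same value at the supporting prices, and call such problems \emph{balanced}. We also attach to $\T$ a number $\iota(\T)$, the lower asymptotic variance of $1/(1+\nu)$, where $\nu$ is the graininess. The results are these.
\begin{itemize}
\item All balanced problems on $\T$ have weak maximizers if, and only if, $\iota(\T)=0$. A single explicit problem detects every time scale with $\iota(\T)>0$ (Theorem~\ref{thm:main}).
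\item Without the integral, balanced problems have weak maximizers on every time scale (Theorem~\ref{thm:exist}). Under a Legendre type condition, with or without the integral, balance is necessary for existence from all initial states (Theorem~\ref{thm:balance}).
\item On every periodic time scale other than a half-line or an arithmetic progression, existence fails even for a scalar problem with a unique optimal steady state and a Lagrangian strictly concave in the velocity (Theorem~\ref{thm:periodic}).
\end{itemize}
Supporting prices, good paths and the minimization of the total loss are taken from \cite{Brock,Gale}. The asymptotic hypotheses and the necessary conditions of \cite{DT} are not used.

Section~\ref{sec:prelim} fixes the notation and defines $\iota(\T)$. Section~\ref{sec:main} contains the precise statements and their proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\T$ is a closed subset of $\R$ with $\min\T=a$ and $\sup\T=+\infty$. Intervals are intersected with $\T$ unless they are called real. The backward jump $\rho$, the graininess $\nu(t)=t-\rho(t)$, the notation $f^\rho=f\circ\rho$, the nabla derivative and the class $C^1_{ld}$ are as in \cite{BP,DT}. A \emph{gap} is a nonempty real interval $]\rho(t),t[$. For real $\tau\ge a$ we put
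\[
\lfloor\tau\rfloor=\max\{t\in\T:t\le\tau\},\qquad
\lceil\tau\rceil=\min\{t\in\T:t\ge\tau\}.
\]

\begin{definition}[cf.\ \cite{CV1,CV2}]
The Lebesgue nabla integral over $]r,s]$ is
\[
\int_r^s f(t)\nabla t=\int_r^s f(\lceil\tau\rceil)\,d\tau .
\]
A function $x$ on $\T$ is \emph{absolutely continuous} if $x(t)=x(a)+\int_a^t v\,\nabla\tau$ for a locally integrable $v$. Then $v=x^\nabla$ almost everywhere.
\end{definition}

A point $t>a$ has mass $\nu(t)$ for this integral. Relations involving nabla derivatives are understood almost everywhere. If $x$ is extended affinely across the gaps, then $x'(\tau)=x^\nabla(\lceil\tau\rceil)$ and $x(\lfloor\tau\rfloor)=x^\rho(\lceil\tau\rceil)$ for almost all real $\tau$. Since $\rho$ is ld-continuous, so is every continuous function of $(t,\rho(t))$. In particular, the restriction to $\T$ of a smooth function on $\R$ belongs to $C^1_{ld}$.

\begin{lemma}\label{lem:ivp}
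If $M$ and $b$ are measurable and locally bounded, then $y^\nabla=M(t)y^\rho+b(t)$ has exactly one solution for each $y(a)$. The solution depends analytically on any parameters on which the data depend analytically, with locally uniform bounds. If $|y^\nabla|\le C|y^\rho|$ and $y(a)=0$, then $y=0$.
\end{lemma}

\begin{proof}
Because $\lfloor\tau\rfloor\le\tau$, the $k$th Picard iteration contributes the usual factor $C^k(t-a)^k/k!$. All three statements follow as for differential equations.
\end{proof}

Put $\theta=1/(1+\nu)$. Then $\int_a^\infty\theta\,\nabla t=\infty$, since $\theta\ge1/2$ where $\nu\le1$ and each longer gap contributes more than $1/2$.

\begin{definition}
For $I={]r,s]}$, with $r<s$ in $\T$, let
\[
|I|_\theta=\int_I\theta\,\nabla t,\qquad
E_If=\frac1{|I|_\theta}\int_I f\theta\,\nabla t,\qquad
V_I=E_I\left[(\theta-E_I\theta)^2\right].
\]
The \emph{irregularity} of $\T$ is
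\[
\iota(\T)=\lim_{N\to\infty}\inf\{V_I:|I|_\theta\ge N\}.
\]
\end{definition}

If $\nu(t)$ has a limit in $[0,\infty]$ as $t\to\infty$, then $\iota(\T)=0$. This covers half-lines, arithmetic progressions and geometric progressions. If $\T$ is discrete and has finitely many gap lengths, then $\iota(\T)=0$ exactly when there are arbitrarily long runs of equal consecutive gaps. Indeed, if the runs are bounded, then on long intervals the relative weight of each value of $\theta$ stays away from $1$. For $\T=\bigcup_{k\ge0}[2k,2k+1]$ we have $\iota(\T)>0$.

\section{Main Results}\label{sec:main}

In problem \eqref{P} we allow $x\in\R^n$ and $z\in\R^m$, $0\le m\le n$. The case of \cite{DT} is $m=1$, and $m=0$ means that there is no integral. We write $\zeta=(x,v,z)$, denote gradients by a prime, and always assume the following.
\begin{enumerate}
\item[(H1)] $L:\R^{2n+m}\to\R$ is concave and $C^1$, $L(\zeta)/|\zeta|\to-\infty$ as $|\zeta|\to\infty$, and $|L'|\le C(1+|L|)$.
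\item[(H2)] $g(x,v)=Ax+Bv+g_0$, where $A$ has rank $m$.
\end{enumerate}
The letter $C$ stands for constants that may change from line to line.

\begin{definition}
A \emph{path} is an absolutely continuous $y=(x,z)$ with $z^\nabla=g(x^\rho,x^\nabla)$. We set
\[
[y]=(x^\rho,x^\nabla,z),\qquad J_T(y)=\int_a^T L[y]\,\nabla t .
\]
The path is \emph{admissible} if $J_T(y)>-\infty$ for all $T\in\T$. An admissible path $y_\star$ is a \emph{weak maximizer} if
\[
\liminf_{T\to\infty,\ T\in\T}\bigl(J_T(y)-J_T(y_\star)\bigr)\le0
\]
for every admissible $y$ with $y(a)=y_\star(a)$.
\end{definition}

In \cite{DT} all paths have $x\in C^1_{ld}$. The two definitions are compared in Lemma~\ref{lem:reg}.

A \emph{steady state} is a point $(x,z)$ with $g(x,0)=0$. It is \emph{optimal} if it maximizes $L(x,0,z)$ among steady states. The optimal steady states form a nonempty compact convex set $S$, and we call the maximum $\bar L$. At a point of $S$ we have $L_z=0$ and $L_x=A^{\top}q$ for a unique $q\in\R^m$. Put $p=L_v-B^{\top}q$ at that point. By concavity, the convex function
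\[
\delta(x,v,z)=\bar L+p\cdot v+q\cdot g(x,v)-L(x,v,z)
\]
is nonnegative. It vanishes at $(x,0,z)$ for all $(x,z)\in S$. Hence $\delta'$ vanishes there too, and the prices $p,q$ do not depend on the chosen point.

\begin{definition}
The \emph{value} of a state is $w(x,z)=p\cdot x+q\cdot z$. The problem is \emph{balanced} if $w$ is constant on $S$. The \emph{loss} of a path is
\[
D_T(y)=\int_a^T\delta[y]\,\nabla t,\qquad D(y)=\lim_{T\to\infty}D_T(y).
\]
A path is \emph{good} if $D(y)<\infty$ and \emph{lossless} if $D(y)=0$. It has \emph{least loss} if it minimizes $D$ among the paths with its initial state.
\end{definition}

Translating $(x,z)$ and subtracting a constant from $L$, we assume from now on that $0\in S$ and $\bar L=0$. Then $g_0=0$, the paths form a vector space, $\delta(0)=0$, and
\begin{equation}\label{eq:J}
J_T(y)=w(y(T))-w(y(a))-D_T(y).
\end{equation}
A path on $[a,T]$ that ends at $y_\star(T)$ can be continued by $y_\star$. So a weak maximizer satisfies
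\begin{equation}\label{eq:finite}
D_T(y_\star)\le D_T(y)\quad\text{whenever } y(a)=y_\star(a),\ y(T)=y_\star(T).
\end{equation}

For every $\eps>0$ there is $C_\eps$ such that
\begin{equation}\label{eq:growth}
|\zeta|\le C_\eps+\eps\delta(\zeta),\qquad |\delta'(\zeta)|\le\eps+C_\eps\delta(\zeta).
\end{equation}
The first inequality is superlinearity. It gives $L\le C-\delta/2$ and, with (H1), $|\delta'|\le C(1+\delta)$. The second follows because, by compactness, $|\delta'|\le\eps$ wherever $\delta$ is small enough. Combining it with $\delta(\zeta+e)-\delta(\zeta)\le|e|\,|\delta'(\zeta+e)|$, we obtain
\begin{equation}\label{eq:perturb}
\delta(\zeta+e)\le\delta(\zeta)+2|e|\bigl(\eps+C_\eps\delta(\zeta)\bigr)
\quad\text{if } 2C_\eps|e|\le1 .
\end{equation}

\begin{lemma}\label{lem:steer}
Let $r<t<s$ be points of $\T$. Any two states are joined by a path on $[r,s]$ that depends linearly on them, and whose component $x$ is the restriction of a smooth function constant near $r$ and near $s$.
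\end{lemma}

\begin{proof}
Take $x=x(r)+\phi\,(x(s)-x(r))+\psi e$ with $e\in\R^n$. Here $\phi$ is smooth, equal to $0$ near $r$ and to $1$ near $s$, while $\psi\ge0$ is smooth, vanishes near $r$ and $s$, and has $\psi(t)>0$. The vector $e$ contributes $\left(\int_r^s\psi^\rho\,\nabla\tau\right)Ae$ to $z(s)$. The integral is positive and $A$ is onto.
\end{proof}

\begin{lemma}\label{lem:reg}
The weak maximizers in the class $C^1_{ld}$ of \cite{DT} are exactly the weak maximizers, in our sense, that belong to that class. If $L$ is strictly concave in $v$, then every weak maximizer has $x_\star\in C^1_{ld}$.
\end{lemma}

\begin{proof}
For the first statement it suffices to approximate any admissible $y$ by paths $\tilde y$ with $\tilde y(a)=y(a)$, $\tilde x\in C^1_{ld}$ and $\int_a^\infty|L[\tilde y]-L[y]|\nabla t$ arbitrarily small. Cut $\T$ into consecutive intervals $[r,s]$ as in Lemma~\ref{lem:steer}, of length at least $1$, and work on each of them with summable errors.

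First replace $x^\nabla$ by $0$ where $|x^\nabla|>k$, and restore $y(s)$ by Lemma~\ref{lem:steer}. For the resulting paths, $[y_k]-[y]\to0$ uniformly on $\{|x^\nabla|\le k\}$, and $[y_k]$ is bounded uniformly in $k$ on the complement. By \eqref{eq:perturb} and dominated convergence, $L[y_k]\to L[y]$ in $L^1$. So we may suppose $x^\nabla$ bounded. Now approximate $x'$, boundedly and almost everywhere, by smooth functions with compact support in the real interval $]r,s[$. Restrict their primitives to $\T$, and restore $y(s)$ again. Bounded convergence applies, and the pieces join to the restriction of a smooth function.

For the second statement fix $T$. Let $\eta=(\eta_1,\eta_2)$ be a path with $\eta(a)=0$ and bounded $v=\eta_1^\nabla$, so that
\[
\eta_2(t)=\int_a^t\bigl((t-\tau)A+B\bigr)v(\tau)\nabla\tau .
\]
By \eqref{eq:growth} and \eqref{eq:perturb}, $J_T(y_\star+\lambda\eta)$ may be differentiated under the integral sign at $\lambda=0$. By \eqref{eq:finite} the derivative vanishes when $\eta(T)=0$, so it equals $k_1\cdot\eta_1(T)+k_2\cdot\eta_2(T)$ for fixed vectors $k_1,k_2$. Fubini's theorem gives
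\begin{multline*}
L_v[y_\star](\tau)+\int_\tau^T L_x[y_\star]\nabla t
+\int_{\rho(\tau)}^T\bigl((t-\tau)A+B\bigr)^{\top}L_z[y_\star]\nabla t\\
=k_1+\bigl((T-\tau)A+B\bigr)^{\top}k_2 .
\end{multline*}
By strict concavity and superlinearity, the equation $L_v(x,v,z)=k$ defines $v$ as a continuous function of $(x,z,k)$. Thus $x_\star^\nabla$ agrees almost everywhere with a continuous function of $(\tau,\rho(\tau))$, and $x_\star\in C^1_{ld}$.
\end{proof}

\begin{lemma}\label{lem:good}
\begin{enumerate}
\item For every $\eps>0$ there is $C$ such that $|z(t)|\le C+\eps D_t(y)$ for all paths and all $t\ge a+1$.
\item A good path is bounded and satisfies $|y^\nabla|\le C\theta\,(1+\delta[y])$.
\item If $y$ is not good, then $\liminf_{T\to\infty}J_T(y)=-\infty$.
\item From every initial state there is a good path of least loss.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in\T$ with $t\ge a+1$,
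\[
|z(t)|\le\int_{t-1}^t\bigl(|z(\lceil\tau\rceil)|+|z'(\tau)|\bigr)d\tau,\qquad
|x(t)|\le\int_t^{t+1}\bigl(|x(\lfloor\tau\rfloor)|+|x'(\tau)|\bigr)d\tau .
\]
With \eqref{eq:growth}, this proves item 1 and the boundedness of good paths. Item 2 follows from $(1+\nu)|y^\nabla|=|y^\nabla|+|y-y^\rho|$.

For item 3, if $|x(t)|\to\infty$, then $L[y]\le-1$ eventually. Otherwise $x$ is bounded along a sequence $T_k\to\infty$, and \eqref{eq:J} and item 1 give $J_{T_k}(y)\le C-D_{T_k}(y)/2$.

For item 4, a good path is obtained by steering to $0$ and staying there. Along a minimizing sequence the functions $x_k'$ are uniformly integrable on bounded real intervals, by superlinearity. Along a subsequence, $y_k$ therefore converges locally uniformly to a path $y$, and $[y_k]\to[y]$ weakly in $L^1_{loc}$. Convexity gives $D_T(y)\le\liminf D_T(y_k)$ for every $T$, so $y$ has least loss.
\end{proof}

Our nonexistence results rest on the fact that weak maximizers have least loss. Statements of this type are known for particular discrete time models \cite{KM}. On a general time scale there is an extra difficulty: if $\nu$ is unbounded, a path that is not good can have $\limsup J_T=+\infty$. We therefore need steering estimates that are uniform in the lengths of the gaps.

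Given $R\ge1$, define
\[
t_0=a,\qquad t_{j+1}=\lceil t_j+R\rceil,\qquad I_j={]t_j,t_{j+1}]},\qquad \ell_j=t_{j+1}-t_j .
\]
Then $\ell_j\ge R$ and $\rho(t_{j+1})\le t_j+R$. Write $\|f\|_I=\operatorname{ess\,sup}_I|f|+\int_I|f|\nabla t$.

\begin{lemma}\label{lem:cells}
If $R$ is large enough, the following hold with $C$ independent of $j$.
\begin{enumerate}
\item Given $x_1,z_0,z_1$, put $M=|x_1|+|z_0|+|z_1|$. There are $x_0$ with $|x_0|\le M/2$ and a path $\eta$ on $[t_j,t_{j+1}]$ from $(x_0,z_0)$ to $(x_1,z_1)$ with $\|[\eta]\|_{I_j}\le C(M+\ell_j|z_1|)$.
\item Given $j\ge2$ and $x_1$, there is a path $\eta$ on $[a,t_j]$ from $0$ to $(x_1,0)$ with $\|[\eta]\|_{I_i}\le C2^{i-j}|x_1|$ for $0\le i<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $A$ is onto, there is $C_0$ such that
\begin{equation}\label{eq:inverse}
(\ell-b)A-B\ \text{ has a right inverse of norm at most } C_0/\ell
\end{equation}
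for all $\ell\ge C_0$ and $0\le b\le1$. Let $R\ge C_0$, $\phi(t)=\max\{0,t-t_{j+1}+1\}$ and $b=\int_{I_j}\phi^\rho\,\nabla t$, so that $0\le b\le 1$. Take $x=x_0+\phi\,(x_1-x_0)$ and $z(t_j)=z_0$. The condition $z(t_{j+1})=z_1$ reads
\[
\bigl((\ell_j-b)A-B\bigr)x_0=z_1-z_0-(bA+B)x_1 .
\]
It has a solution with $|x_0|\le C_1M/\ell_j$, where $C_1$ does not depend on $R$. We require also $R\ge2C_1$. Then $|x_0|\le M/2$ and $\|x^\rho\|_{I_j}+\|x^\nabla\|_{I_j}\le CM$. Hence $|z|\le CM$ on $I_j$, and $\int_{I_j}|z|\nabla t\le CRM+\ell_j|z_1|$. This proves item 1.

For item 2, apply item 1 with $z_0=z_1=0$ on $I_{j-1},I_{j-2},\dots,I_2$, in this order. Then use Lemma~\ref{lem:steer} on $[t_0,t_2]$.
\end{proof}

We fix such an $R$ for the rest of the paper.

\begin{lemma}\label{lem:least}
On any time scale, every weak maximizer is good and has least loss.
\end{lemma}

\begin{proof}
Let $y_\star$ be a weak maximizer. All constants below are independent of $j$.

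\emph{Step 1: $y_\star$ is good.} By Lemma~\ref{lem:steer} there is a path $y_0$ from $y_\star(a)$, with $[y_0]$ bounded, that vanishes from $t_2$ on. Comparison with $y_0$ shows that $J_T(y_\star)$ does not tend to $-\infty$. For $T\in[t_j,t_{j+1}[$ we have $J_T\le J_{t_j}+R\max L$. Hence $\int_{I_j}L[y_\star]\nabla t\ge-\ell_j$ for infinitely many $j\ge2$, and for these $j$
\begin{equation}\label{eq:cellloss}
\int_{I_j}\delta[y_\star]\nabla t\le C\ell_j .
\end{equation}
It suffices to prove that $D_{t_j}(y_\star)\le C$ for such $j$. On bounded sets $\delta(\zeta)\le C|\zeta|$. Adding to $y_0$ a path from item 2 of Lemma~\ref{lem:cells}, we can therefore reach at time $t_j$, with bounded loss, any state $(x_0,0)$ with $x_0$ in a given bounded set.

If $\ell_j\le2R$, then \eqref{eq:cellloss} bounds $\int_{I_j}|[y_\star]|\nabla t$, and hence bounds $y_\star(t_{j+1})$. By item 1 of Lemma~\ref{lem:cells}, this state can be reached at time $t_{j+1}$ with bounded loss. The claim follows from \eqref{eq:finite}.

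If $\ell_j>2R$, put $s=t_{j+1}$, $r=\rho(s)$ and $h=s-r\ge\ell_j/2$. By \eqref{eq:cellloss} the vector $[y_\star](s)$ is bounded, so $|x_\star(r)|\le C$ and $|z_\star(r)|\le C\ell_j$. By \eqref{eq:inverse} there is $e$ with
\[
(\ell_jA-B)e=z_\star(r)-(r-t_j)Ax_\star(r),\qquad
|e|\le C\,\frac{1+|z_\star(r)|}{\ell_j}\le C .
\]
Let $y$ reach $(x_\star(r)+e,0)$ at time $t_j$ with bounded loss, keep $x$ constant on $[t_j,r]$, and set $x(s)=x_\star(s)$. The choice of $e$ gives $z(s)=z_\star(s)$. Moreover,
\[
D_r(y)\le C,\qquad [y](s)=[y_\star](s)+(e,-e/h,0).
\]
By \eqref{eq:finite} at $T=s$ and item 1 of Lemma~\ref{lem:good},
\[
D_r(y_\star)\le C+Ch|e|\le C+C|z_\star(r)|\le C+\tfrac12D_r(y_\star).
\]
Since $y_\star$ is admissible, $D_r(y_\star)$ is finite. Thus $D_{t_j}(y_\star)\le D_r(y_\star)\le C$.

\emph{Step 2: $y_\star$ has least loss.} Let $y$ be good with $y(a)=y_\star(a)$. The path $\eta=(\eta_1,\eta_2)=y-y_\star$ is bounded. For $j\ge2$ define a path $\eta^j$ as follows. After $t_{j+1}$ it is zero. On $[t_j,t_{j+1}]$ it goes from $(x_0,\eta_2(t_j))$ to $0$, as in item 1 of Lemma~\ref{lem:cells}. On $[a,t_j]$ it is the sum of $\eta$ and the path from $0$ to $(x_0-\eta_1(t_j),0)$ given by item 2. Then
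\[
[\eta^j]=1_{\{t\le t_j\}}[\eta]+e_j,\qquad \|e_j\|_{]a,\infty[}\le K,
\]
with $K$ independent of $j$, and $e_j\to0$ almost everywhere. Fix $\eps>0$ and $0<\lambda\le1$ with $2C_\eps K\lambda\le1$. By \eqref{eq:finite}, \eqref{eq:perturb} and convexity,
\begin{align*}
0&\le\frac{D(y_\star+\lambda\eta^j)-D(y_\star)}{\lambda}\\
&\le D_{t_j}(y)-D_{t_j}(y_\star)+2\eps K
+2C_\eps\int_a^\infty|e_j|\bigl(\delta[y]+\delta[y_\star]\bigr)\nabla t .
\end{align*}
The last integral tends to $0$ by dominated convergence. Letting $j\to\infty$ and then $\eps\to0$ gives $D(y)\ge D(y_\star)$.
\end{proof}

\begin{corollary}\label{cor:obstruction}
Suppose that $w$ vanishes along every lossless path starting at $0$, and that some lossless path $\tilde y$, with another initial state, has $\inf_t w(\tilde y(t))>0$. Then no weak maximizer starts at $0$.
\end{corollary}

\begin{proof}
The zero path is lossless. By Lemma~\ref{lem:least}, a weak maximizer $y_\star$ starting at $0$ would be lossless too, so $J_T(y_\star)=0$ for all $T$. Let $y$ go from $0$ to $\tilde y(t_2)$ as in Lemma~\ref{lem:steer} and then follow $\tilde y$. For $0<\lambda<1$, convexity gives $\delta[\lambda y]=0$ after $t_2$. Since $\delta'(0)=0$, we get $D(\lambda y)=o(\lambda)$. Hence, for small $\lambda$,
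\[
\liminf_{T\to\infty}J_T(\lambda y)\ge\lambda\inf_t w(\tilde y(t))-o(\lambda)>0,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:exist}
Let the problem be balanced, and suppose that $\iota(\T)=0$, or $p=0$, or $q=0$. (The last case includes $m=0$.) Then the weak maximizers are exactly the paths of least loss. In particular, there is one from every initial state. If $L$ is strictly concave in $v$, it is a weak maximizer in the class $C^1_{ld}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:reg}, \ref{lem:good} and \ref{lem:least}, it remains to show that a path $y_\star$ of least loss is a weak maximizer. As $J_T(y_\star)$ is bounded, item 3 of Lemma~\ref{lem:good} disposes of competitors that are not good. For a good competitor $y$ put $d=w(y)-w(y_\star)$. By \eqref{eq:J}, it suffices to prove
\begin{equation}\label{eq:d}
\liminf_{T\to\infty}d(T)\le0 .
\end{equation}
Suppose instead that $d\ge3\eps>0$ for all large times.

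Let $G(x,v,z)=(v,Ax+Bv)$, so that $G[y]=y^\nabla$. We claim that there are $N\ge1$ and vectors $k_\pm$ such that
\begin{equation}\label{eq:dual}
\pm w(x,z)\le\eps+k_\pm\cdot G\zeta+N\delta(\zeta)\quad\text{for all }\zeta .
\end{equation}
The sets $\{\zeta\in\ker G:|w(x,z)|\ge\eps+N\delta(\zeta)\}$, $N=1,2,\dots$, are compact and decreasing. Their intersection is empty, because $w=0$ on $S$. So one of them is empty. For that $N$, the concave function $\pm w-N\delta$ attains on $\ker G$ a maximum smaller than $\eps$. Its gradient at a maximum point has the form $G^{\top}k_\pm$, and \eqref{eq:dual} follows from concavity.

Put
\[
u=k_+\cdot y+k_-\cdot y_\star,\qquad \xi=q\cdot(z_\star-z),\qquad
f=N\bigl(\delta[y]+\delta[y_\star]\bigr).
\]
The functions $u$ and $\xi$ are bounded, and $f$ is integrable on $]a,\infty[$. Apply \eqref{eq:dual} to $[y]$ with the sign $+$ and to $[y_\star]$ with the sign $-$, and add:
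\[
p\cdot(x-x_\star)^\rho+q\cdot(z-z_\star)\le2\eps+u^\nabla+f .
\]
If $p=0$ or $q=0$, the left side is $d$ or $d^\rho$. Then $\eps\le u^\nabla+f$ for large times, and integration gives a contradiction.

In general the left side is $d^\rho-\nu\xi^\nabla$. After enlarging $f$ on a bounded interval, we have
\[
\eps\le u^\nabla+\nu\xi^\nabla+f\quad\text{on }]a,\infty[ .
\]
Fix an interval $I$, put $\bar\theta=E_I\theta$, and multiply by $\theta$. Since $\theta\nu=1-\theta$,
\[
\eps\theta\le\bar\theta u^\nabla+(1-\bar\theta)\xi^\nabla+(\theta-\bar\theta)(u-\xi)^\nabla+f .
\]
By item 2 of Lemma~\ref{lem:good}, $|(u-\xi)^\nabla|\le C\theta(1+f)$. Integrating over $I$ and using the Cauchy--Schwarz inequality, we find
\[
\eps|I|_\theta\le C+C\int_I|\theta-\bar\theta|\,\theta\,\nabla t\le C+C|I|_\theta\sqrt{V_I},
\]
with $C$ independent of $I$. Thus $\iota(\T)\ge(\eps/C)^2>0$, a contradiction.
\end{proof}

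The next theorem shows that balance is the right hypothesis. If $m=0$ or $B=0$, its assumption is just strict concavity in $v$.

\begin{theorem}\label{thm:balance}
Suppose that $v\mapsto L(x,v,z+hBv)$ is strictly concave for all $x$, $z$ and all $h\in\{0\}\cup\nu(\T)$. If a weak maximizer exists from every initial state, then the problem is balanced. The converse holds if $\iota(\T)=0$ or $m=0$.
\end{theorem}

\begin{proof}
The converse is contained in Theorem~\ref{thm:exist}. If the problem is not balanced, choose the origin in $S$ so that $w(\bar y)>0$ for some $\bar y\in S$. The constant path $\bar y$ is lossless. By Corollary~\ref{cor:obstruction}, it suffices to show that a lossless path $y$ starting at $0$ is zero.

Let $Z$ be the linear span of the convex set $\{\delta=0\}$. Every nonzero vector of $Z$ is the direction of a segment on which $L$ is affine. Hence $(0,v,hBv)\notin Z$ for $v\ne0$ and $h\in\{0\}\cup\nu([a,T])$. This set of $h$ is compact, so $|v|\le C\operatorname{dist}((0,v,hBv),Z)$ for all such $h$. Since
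\[
[y]=(x^\rho,0,z^\rho+\nu Ax^\rho)+(0,x^\nabla,\nu Bx^\nabla)\in Z,
\]
we get $|y^\nabla|\le C|y^\rho|$ on $]a,T]$. By Lemma~\ref{lem:ivp}, $y=0$.
\end{proof}

We now reverse the estimate in the proof of Theorem~\ref{thm:exist}.

\begin{lemma}\label{lem:pump}
Suppose that $\iota(\T)>0$.
\begin{enumerate}
\item There are bounded absolutely continuous $u,\xi:\T\to\R$, with bounded nabla derivatives, such that $u^\nabla+\nu\xi^\nabla=1$.
\item For every small $\eps>0$ there are bounded absolutely continuous $U,Y$ with $U^\nabla=(u+Y)^\rho$, $Y^\nabla=\eps U$ and $|\eps U|\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $N\ge1$ such that $V_I\ge\iota(\T)/2$ whenever $|I|_\theta\ge N$. A single point contributes $\nu\theta<1$ to $|I|_\theta$. So $]a,\infty[$ splits into consecutive intervals $I$ with $N\le|I|_\theta\le N+1$. On each of them put $k=(\theta-E_I\theta)/V_I$. Then $k$ is bounded, $E_Ik=0$ and $E_I(\theta k)=1$. Define $u(a)=\xi(a)=0$ and
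\[
u^\nabla=\theta\bigl(1+(1-\theta)k\bigr),\qquad \xi^\nabla=\theta(1-\theta k).
\]
Since $\nu\theta=1-\theta$, we have $u^\nabla+\nu\xi^\nabla=1$. Both derivatives are bounded by $C\theta$ and have integral zero over each $I$. This proves item 1.

For item 2 fix $K>\sup|u|$. The second equation can be written $Y^\nabla=\eps(U^\rho+\nu(u+Y)^\rho)$. By Lemma~\ref{lem:ivp}, the system has a solution with $U(a)=0$ and $Y(a)=\gamma$, continuous in $\gamma$.

Suppose that $Y$ exceeds $K$ somewhere. Then there is $r$ with $Y(r)>K$ and $U(r)\ge0$. Indeed, take $r=a$ if $\gamma>K$. Otherwise there is an interval $]r_1,r_2]$ on which $Y>K\ge Y(r_1)$, and $U$ has positive integral over it. From $r$ on, $Y$ stays above $K$: up to a first point with $Y\le K$ we would have $U^\nabla\ge0$, hence $U\ge0$ and $Y^\nabla\ge0$. The same argument applies with the opposite signs.

Thus the set of $\gamma$ for which $Y>K$ somewhere and the set for which $Y<-K$ somewhere are disjoint. They are also open and nonempty. Since $\R$ is connected, some $\gamma$ gives $|Y|\le K$ everywhere.

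For this solution $|U^\nabla|\le2K$. Let $|U(t)|=H>0$. Then $t-a\ge H/(2K)$, and we may put $r=\lfloor t-H/(4K)\rfloor$. On $]r,t]$ the function $U$ has constant sign and $|U|\ge H/2$. Therefore
\[
\frac{\eps H^2}{8K}\le\eps\left|\int_r^tU\,\nabla\tau\right|=|Y(t)-Y(r)|\le2K .
\]
So $|\eps U|\le4K\sqrt\eps$, which is at most $1/2$ for small $\eps$.
\end{proof}

In what follows, $\chi(\zeta)=\max\{0,|\zeta|-1\}^2$.

\begin{theorem}\label{thm:main}
The following conditions on $\T$ are equivalent.
\begin{enumerate}
\item[(a)] $\iota(\T)=0$.
\item[(b)] Every balanced problem has a weak maximizer from every initial state.
\item[(c)] Every balanced problem with $n=2$, $m=1$ has a weak maximizer starting at $0$.
\item[(d)] The problem with $n=3$, $m=1$,
\[
L=x_3-x_3^2-(v_2-x_1-z)^2-\chi,\qquad g=x_3-v_1,
\]
has a weak maximizer starting at $0$.
\end{enumerate}
When $\iota(\T)>0$, the problems that violate \textup{(c)} and \textup{(d)} have no weak maximizer starting at $0$ in the class $C^1_{ld}$ either.
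\end{theorem}

\begin{proof}
Theorem~\ref{thm:exist} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. The problem in (d) satisfies (H1) and (H2). Its steady states have $x_3=0$. The optimal ones include $0$ and satisfy $x_1+z=0$. The prices are $q=1$ and $p=(1,0,0)$, so
\[
w=x_1+z,\qquad \delta=x_3^2+(v_2-x_1-z)^2+\chi .
\]
The problem is balanced, and (b)$\Rightarrow$(d).

Now let $\iota(\T)>0$, and take $u,\xi,\eps,U,Y$ from Lemma~\ref{lem:pump}. We show that (d) and (c) fail.

In problem (d), every lossless path has $w(y)^\nabla=x_3^\rho=0$. So $w$ vanishes along the lossless paths that start at $0$. On the other hand,
\[
x=(\xi,u,0),\qquad z=1-\xi
\]
is a path with $[y]$ bounded, $w(y)=1$, and
\[
x_2^\nabla-x_1^\rho-z=u^\nabla+\nu\xi^\nabla-1=0 .
\]
A small positive multiple of it is lossless. By Corollary~\ref{cor:obstruction}, (d) fails.

For (c), consider the compact convex set
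\[
F=\{\zeta\in\R^5: v_2=x_1+z,\ |v|\le x_1,\ |\zeta|\le1\},
\]
and take
\[
L=\eps x_2-\operatorname{dist}(\zeta,F)^2,\qquad g=\eps x_2-v_1 .
\]
Then (H1) and (H2) hold, $0\in S$, $w=x_1+z$ and $\delta=\operatorname{dist}(\cdot,F)^2$. The problem is balanced, since $x_1+z=0$ at points of $F$ with $v=0$. A lossless path has $|x^\nabla|\le|x^\rho|$, so it is zero if it starts at $0$. For a constant $M$, put
\[
x=(M+\xi,\ u+Y),\qquad z=1+\eps U-M-\xi .
\]
Then $z^\nabla=\eps x_2^\rho-x_1^\nabla$, so this is a path, and $[y]$ is bounded. It satisfies
\[
x_1^\rho+z=1+\eps U-\nu\xi^\nabla=x_2^\nabla,\qquad w(y)=1+\eps U\ge1/2 .
\]
For large $M$ it also satisfies $|x^\nabla|\le x_1^\rho$. A small positive multiple is then lossless, and Corollary~\ref{cor:obstruction} shows that (c) fails.

The last assertion follows from Lemma~\ref{lem:reg}.
\end{proof}

\begin{remark}\label{rem:sharp}
The dimension $n=2$ in (c) cannot be lowered. Let $\T$ be discrete, with gap lengths given by the consecutive blocks $k,k,1$, for $k=1,2,\dots$. Then $\iota(\T)>0$. Suppose that $S=\{0\}$ and that $y$ is good. At the right ends of the two gaps of length $k$ we have $y^\nabla\to0$ and $\delta[y]\to0$, hence $[y]\to0$, as $k\to\infty$. So $y\to0$ along the points that separate these two gaps. This gives \eqref{eq:d}, and weak maximizers exist. Finally, if $n=m=1$, all steady states have $x=0$, so a balanced problem has $S=\{0\}$ or $q=0$. Thus every such problem has weak maximizers on this $\T$.
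\end{remark}

The counterexamples in Theorem~\ref{thm:main} have many optimal steady states. On periodic time scales the same dichotomy holds under Brock's own hypothesis.

\begin{theorem}\label{thm:periodic}
Suppose that $\T+P=\T\cap[a+P,\infty[$ for some $P>0$. If $\T$ is a real half-line or an arithmetic progression, then every problem with a unique optimal steady state has a weak maximizer from every initial state. Otherwise there is a problem with $n=m=1$, a unique optimal steady state and $L$ strictly concave in $v$ that has no weak maximizer starting at $0$.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:exist}. In the remaining case, let $h_1>0$ be the largest value of $\nu$, and let $h_2$ be the largest element of $\{0\}\cup\nu(\T)$ below $h_1$. For $1/h_1<c<1/h_2$, where $1/0=\infty$, put
\[
f(c)=\int_a^{a+P}\frac{\nabla t}{1-c\nu(t)} .
\]
Then $f'>0$, and $f\to-\infty$ at the left endpoint. If $h_2>0$, then $f\to+\infty$ at the right endpoint. If $h_2=0$, then $f$ tends there to the measure of $\{\nu=0\}\cap{]a,a+P]}$. This measure is positive, because otherwise gaps of length $h_1$ would fill a period and $\T$ would be a progression. In both cases $f$ has a zero $c_0$.

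For $(c,\gamma,\eps)$ with $c$ near $c_0$, consider the system
\begin{equation}\label{eq:floquet}
(1-c\nu)x^\nabla=-cW,\qquad W^\nabla=\eps x^\rho,
\end{equation}
with $x(a)=\gamma$ and $W(a)=1$. Since $W=W^\rho+\eps\nu x^\rho$ and $1-c\nu$ is bounded away from $0$, Lemma~\ref{lem:ivp} applies. The map
\[
\Phi(c,\gamma,\eps)=\left(x(a+P)-x(a),\ \int_a^{a+P}x^\rho\,\nabla t\right)
\]
is therefore analytic. For $\eps=0$ we have $W=1$ and $\Phi=(-cf(c),\,P\gamma+b(c))$ for some function $b$. This vanishes at $(c_0,-b(c_0)/P)$, where its Jacobian determinant in $(c,\gamma)$ is $-c_0f'(c_0)P\ne0$. By the implicit function theorem, for small $\eps>0$ there are $c>0$ and $\gamma$ with $\Phi=0$ and $W\ge1/2$ on $[a,a+P]$. The corresponding solution is $P$-periodic.

With these $c$ and $\eps$, take
\[
L=\eps x-(v+cx+cz)^2-\chi,\qquad g=\eps x-v .
\]
Then (H1) and (H2) hold, $L$ is strictly concave in $v$, $S=\{0\}$ and $w=x+z$. With $W=x+z$ we have $x^\rho+z=W-\nu x^\nabla$. Hence $(x,z)$ is a lossless path exactly when \eqref{eq:floquet} holds and $|[y]|\le1$. The only lossless path starting at $0$ is zero, while a small positive multiple of the periodic solution is lossless with $\inf w>0$. Corollary~\ref{cor:obstruction} completes the proof.
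\end{proof}

Remark~\ref{rem:sharp} shows that for aperiodic time scales the condition $\iota(\T)=0$ is not necessary for existence in the narrower class of problems with a unique optimal steady state. We do not classify the aperiodic time scales for that class. We end with an instance of the failure that can be checked by hand.

\begin{example}
Consider
\[
\int_0^\infty\Bigl(3x^\rho+2x^\nabla-(4x^\nabla+9z)^2-\chi(x^\rho,x^\nabla,z)\Bigr)\nabla t\longrightarrow\max,
\]
where $z(t)=\int_0^tx^\rho\,\nabla\tau$ and $x(0)=0$. Here $S=\{0\}$ and $w=2x+3z$. On any time scale, the only lossless path starting at $0$ is zero. By Theorem~\ref{thm:exist}, $x=0$ is the unique weak maximizer on the real half-line, on $\{0,1,2,3,\dots\}$ and on $\{0,1,2,4,8,\dots\}$.

Now let $\T=\{0,1,3,4,6,7,\dots\}$. Put $(x,z)=(6,-2)$ at the points $3k$ and $(x,z)=(-3,4)$ at the points $3k+1$. This is a path with $4x^\nabla+9z=0$ and $w=6$, and it becomes lossless when divided by $12$. By Corollary~\ref{cor:obstruction}, the problem has no weak maximizer on this time scale.
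\end{example}

\end{document}
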